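# Cube Root M-Estimators and their m out of n Bootstrap with Many Nuisance Parameters: A Normal Limit with an Integrated Sandwich Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum score type estimators of a parameter $\theta$ of fixed dimension, when the criterion also involves an estimated function and $d$ nuisance coefficients fitted jointly with $\theta$. The covariates attached to $\theta$ may be discrete or skewed, and the noise level and the probability of a missing response may depend on them. The $d$ nuisance covariates are Gaussian and independent of these covariates and of the noise. Under smoothness conditions and a rate condition on the estimated function, we prove that $n^{1/3}d^{1/6}(\theta_n-\theta_0)$ is asymptotically normal when $d\to\infty$ and $d^{11}=O(n)$. Fitting the nuisance coefficients thus gives a faster rate than knowing them. The limiting covariance is a sandwich matrix plus an explicit integral of sandwich matrices. The $m$ out of $n$ bootstrap is consistent when $d^{11}=O(m)$ and $m=o(n/d^2)$. No symmetry links $\theta$ to the nuisance coordinates. The proof derives a Stein equation from an ultrametric property of the near maximizers of the limiting Gaussian process.

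**Keywords** Gaussian process · M-estimation · Cube root asymptotics · $m$ out of $n$ bootstrap · Nuisance parameter · Ultrametricity · Missing data

**AMS Subject Classification** Primary: 62G20 · 60F05 · Secondary: 62G09 · 60G15 · 82B44

## 1 Introduction

Semiparametric M-estimation seeks the distribution of an estimator of a few parameters in the presence of a large nuisance component. For smooth criteria the usual answer is a normal law with a sandwich covariance. For discontinuous criteria, such as the maximum score criterion of Manski (1975), Kim and Pollard (1990) showed that in fixed dimension the rate is $n^{1/3}$ and the limit is the maximizer of a Gaussian process. Delsol and Van Keilegom (2020) allowed a functional nuisance parameter to be plugged in.

The conventional bootstrap fails for the maximum score estimator (Abrevaya and Huang 2005). Consistency of the $m$ out of $n$ bootstrap was established in increasing generality by Lee and Pun (2006), Lee (2012) and Bouzebda, Elhattab and Ferfache (2022). Other remedies are due to Patra et al. (2018) and Cattaneo et al. (2020). Our starting point is the paper of Bouzebda et al. (2022), which treats Banach-valued parameters and functional nuisance parameters. It assumes a fixed limiting process and concentrates on cases where the nuisance leaves the rate unchanged.

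This excludes a nuisance parameter of growing dimension that is fitted by the same discontinuous criterion. In growing dimension, Mukherjee et al. (2021) obtained the Euclidean rate $(d/n)^{1/3}$ up to a logarithm and left inference open. Approximations by maximizers of Gaussian processes are studied by Imaizumi and Otsu (2020) and in arXiv:2612.50438. To obtain the law of one given coefficient from such an approximation, one must still analyse the maximizer as its dimension grows.

The purpose of the present work is to carry out this analysis for weighted classification criteria with $d\to\infty$ independent Gaussian nuisance covariates and $d^{11}=O(n)$. Let $A$ be the normalized Hessian for $\theta$ and $\Omega$ the normalized variance matrix, both defined in (2). Under the conditions of Section 3, $n^{1/3}d^{1/6}(\theta_n-\theta_0)$ is asymptotically normal, and its covariance is an explicit multiple of

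$$\mathcal V(A,\Omega)=A^{-1}\Omega A^{-1}+\int_0^1 s\,A_s^{-1}\Omega A_s^{-1}\,ds,\qquad A_s=s^{3/2}A+(1-s^{3/2})\Omega. \tag{1}$$

The parameter may be an intercept or the coefficient of a binary treatment, and heteroskedasticity may make $A$ and $\Omega$ different.

In a rotation invariant model, normality of a coordinate follows from concentration of the norm. Here that argument is unavailable. Leading order calculations are also insufficient: the normalized criterion has size $d$, while $\theta$ is decided by differences of order one. We work at that precision using ideas from spin glass theory. These are the ground state formula of Chen and Sen (2017), the identities of Ghirlanda and Guerra (1998), obtained from differentiability as in Panchenko (2010), and the duplication strategy of Panchenko (2013). The last two concern Gibbs measures at a fixed temperature, and we prove the versions that are needed for maximizers. The link between isotropic fields and spin glasses appears in Mézard and Parisi (1991), Fyodorov and Sommers (2007) and Klimovsky (2012). Integrals of the type (1) arise in the nonrigorous replica calculus of Mézard and Parisi (1991).

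Section 2 fixes the notation and Section 3 states the results. Section 4 evaluates the variance formula and Section 5 concludes. The proofs are in Section 6, and three examples are in the Appendix.

## 2 Notation

We observe independent copies $Z_1,\dots,Z_n$ of a vector $Z$ containing covariates $X\in\mathbb R$, $S\in\mathbb R^k$ and $V\in\mathbb R^d$. The integer $k$ is fixed and $d=d_n$. The criterion is

$$\mathbf m_{\theta,\eta,h}(Z)=w_h(Z)\,\mathbb 1\{X\ge\theta^\top S+\eta^\top V\},$$

where $h$ lies in a metric space $(\mathcal H,d_{\mathcal H})$. The true values are $\theta_0,\eta_0,h^0$. Put $U=X-\theta_0^\top S-\eta_0^\top V$, $W=(S,V)$, $\iota=(\theta-\theta_0,\eta-\eta_0)$ and

$$I_\iota=\mathbb 1\{U\ge\iota^\top W\}-\mathbb 1\{U\ge0\},\qquad \widetilde{\mathbf m}_{\iota,h}=w_hI_\iota .$$

The empirical measure is $\mathbb P_n$, and $\widehat{\mathbb P}_m$ is the empirical measure of $m$ draws from $\mathbb P_n$. For $N\in\{n,m\}$ let $r_N=N^{1/3}d^{1/6}$. Outer expectations are used where needed.

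The letters $c,C$ denote positive constants that do not depend on $n$ or $d$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cd}$ for large $d$, where $c$ may depend on previously fixed parameters.

## 3 Main Results

### 3.1 A Preliminary Rate

We use the following assumptions.

**(A1)** $d\to\infty$ and $d^{11}=O(n)$. The vector $V\sim N(0,I_d)$ is independent of $(S,U,(w_h)_{h\in\mathcal H})$, whose law does not depend on $n$. Also $\mathbb E|S|^3<\infty$.

**(A2)** $|w_h|\le C$, and $U$ has a bounded conditional density $f(u\mid s)$ given $S=s$. The functions $p_j(u,s)=f(u\mid s)\,\mathbb E[w_{h^0}^j\mid U=u,S=s]$ satisfy
$$u\,p_1(u,s)\ge0,\qquad |p_1(u,s)-\kappa(s)u|\le Cu^2,\qquad |p_2(u,s)-\nu(s)|\le C|u|.$$
Here $\kappa,\nu\ge0$ are bounded, and $\mathbb E[\kappa(S)SS^\top]$ and $\mathbb E[\nu(S)SS^\top]$ are positive definite.

**(A3)** $\mathcal H$ has $\varepsilon$-entropy at most $C/\varepsilon$, $|w_h-w_{h'}|\le Cd_{\mathcal H}(h,h')$, and
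$$|\mathbb P(\widetilde{\mathbf m}_{\iota,h}-\widetilde{\mathbf m}_{\iota,h^0})|\le Cd_{\mathcal H}(h,h^0)(|\iota|^2\wedge1).$$

**(A4)** $\hat h\in\mathcal H$ and $d_{\mathcal H}(\hat h,h^0)=o_{\mathbb P}(d^{-2})$. The pair $(\theta_n,\eta_n)$ maximizes $\mathbb P_n\mathbf m_{\theta,\eta,\hat h}$ over $\mathbb R^{k+d}$ up to $o_{\mathbb P}(r_n^{-2})$.

**(AB1)** $d^{11}=O(m)$ and $m=o(n/d^2)$.

**(AB2)** Under the joint law of the data and the resample, (A4) holds with $\widehat{\mathbb P}_m,\hat h_m,(\theta_m^*,\eta_m^*),r_m$ in place of $\mathbb P_n,\hat h,(\theta_n,\eta_n),r_n$.

With $\bar\kappa=\mathbb E\kappa(S)$ and $\bar\nu=\mathbb E\nu(S)$, define

$$A=\frac{\mathbb E[\kappa(S)SS^\top]}{\bar\kappa},\qquad \Omega=\frac{\mathbb E[\nu(S)SS^\top]}{\bar\nu},\qquad \rho_N^3=\sqrt{\frac2\pi}\,\frac{\bar\nu\,d}{\bar\kappa^2N}. \tag{2}$$

**Remark 3.1** Every exact maximizer is allowed, however ties are broken. One may take $\hat h_m=\hat h$. An unknown nonsingular covariance for $V$ only reparametrizes $\eta$ and does not affect $\theta_n$.

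**Theorem 3.2** Assume (A1)–(A4).

(i) $|(\theta_n-\theta_0,\eta_n-\eta_0)|=O_{\mathbb P}(\rho_n)$.

(ii) If (AB1) and (AB2) also hold, then $|(\theta_m^*-\theta_0,\eta_m^*-\eta_0)|=O_{\mathbb P}(\rho_m)$.

### 3.2 The Gaussian Process

For $x=(\tau,\gamma)\in\mathbb R^k\times\mathbb R^d$ put
$$D(x)=\sqrt{\pi/2}\;\mathbb E\big[\nu(S)\,|\tau^\top S+\gamma^\top V|\big]/\bar\nu,$$
so that $D(0,\gamma)=|\gamma|$. Let $G$ be the continuous centered Gaussian process with $G(0)=0$ and $\mathbb E(G(x)-G(x'))^2=d\,D(x-x')$. Up to scaling, the Kim–Pollard limit of the criterion for fixed $d$ is

$$H(x)=G(x)-\tfrac d2\big(\tau^\top A\tau+|\gamma|^2\big).$$

Write $\mathcal N(\zeta)=\{x:H(x)\ge\max H-\zeta d\}$, and set $\delta_*=2^{-1/3}$ and $r_*^2=3\cdot2^{-5/3}$. The next two theorems use only the distributional parts of (A1) and (A2).

**Theorem 3.3** For every $\varepsilon>0$ there is $\zeta>0$ such that the following hold w.o.p.

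(i) Every $(\tau,\gamma)\in\mathcal N(\zeta)$ satisfies $|\tau|\le\varepsilon$ and $\big||\gamma|-r_*\big|\le\varepsilon$.

(ii) Consider the triangle formed by the $\gamma$-components of any three points of $\mathcal N(\zeta)$. If its shortest side is at most $\delta_*+\zeta$, then its two longest sides differ by at most $\varepsilon$.

**Theorem 3.4** If $(\hat\tau,\hat\gamma)$ maximizes $H$, then $\sqrt d\,\hat\tau\Rightarrow N\big(0,2^{-2/3}\mathcal V(A,\Omega)\big)$ as $d\to\infty$.

### 3.3 Weak Convergence

Our main result is the following.

**Theorem 3.5** Assume (A1)–(A4), and let
$$\Sigma=\Big(\frac{\bar\nu^2}{2\pi\bar\kappa^4}\Big)^{1/3}\,\mathcal V(A,\Omega).$$

(i) $n^{1/3}d^{1/6}(\theta_n-\theta_0)\Rightarrow N(0,\Sigma)$.

(ii) If (AB1) and (AB2) also hold, then conditionally on the data, $m^{1/3}d^{1/6}(\theta_m^*-\theta_n)\Rightarrow N(0,\Sigma)$ in probability.

**Remark 3.6** With $\eta_0$ and $h^0$ known, the rate is $n^{1/3}$. The gain has an informal explanation. The error $(\eta_n-\eta_0)^\top V$ blurs the indicator at scale $\rho_n$, and $r_n\asymp(n\rho_n)^{1/2}$ is the rate of the smoothed estimator of Horowitz (1992) at that bandwidth. Smoothing alone, however, would give a single sandwich matrix and not (1).

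**Remark 3.7** Finitely many orthonormal coordinates of $V$ may be moved into $S$. Hence, for any deterministic unit vectors $e_n\in\mathbb R^d$, the contrast $r_ne_n^\top(\eta_n-\eta_0)$ is asymptotically normal with variance $\frac32(\bar\nu^2/2\pi\bar\kappa^4)^{1/3}$, and is asymptotically independent of $r_n(\theta_n-\theta_0)$.

**Remark 3.8** Since $r_m/r_n=(m/n)^{1/3}$, the usual $m$ out of $n$ intervals for fixed dimension remain asymptotically exact under the conditions of part (ii). No estimate of $\Sigma$ is needed.

## 4 Numerical Results

In coordinates where $\Omega=I$ and $A$ is diagonal, the variance belonging to an eigenvalue $a$ of $A$ is proportional to
$$v(a)=a^{-2}+\int_0^1\frac{s\,ds}{(1+(a-1)s^{3/2})^2}.$$
Table 1 evaluates this formula and involves no simulation. It also gives the limiting coverage of two nominal 95% intervals that are correct when $a=1$. The first uses the variance $v(1)=3/2$ of a nuisance coordinate. The second uses the sandwich $\frac32a^{-2}$.

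**Table 1** Limiting variance and coverage

| $a$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $v(a)$ | 18.33 | 5.09 | 1.50 | 0.474 | 0.160 |
| Coverage using $3/2$ | 0.425 | 0.713 | 0.950 | >0.999 | >0.999 |
| Coverage using $\frac32a^{-2}$ | 0.975 | 0.967 | 0.950 | 0.919 | 0.866 |

## 5 Concluding Remarks

With many Gaussian nuisance covariates, the estimator of a fixed coefficient has a faster rate than in fixed dimension and a normal limit with the covariance (1). The $m$ out of $n$ bootstrap reproduces this limit under (AB1). The exponent 11 comes only from the passage between the empirical and Gaussian processes, and we do not claim that it is sharp. Non-Gaussian nuisance covariates, the case $m=n$ and the computation of the maximizer are not treated.

## 6 Mathematical Developments

### 6.1 Proof of Theorem 3.2

Let $(\mathbb Q,N)$ be $(\mathbb P_n,n)$ or $(\widehat{\mathbb P}_m,m)$. Put $\rho=\rho_N$ and $\ell=(d/N)\log(eN/d)\asymp\rho^3\log(1/\rho)$.

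**Lemma 6.1** We have $\mathbb E\sup_{\iota,h}|(\mathbb Q-\mathbb P)\widetilde{\mathbf m}_{\iota,h}|\le C\sqrt{d/N}$. If $0<\varepsilon\le C$ and $\varepsilon^2b\ge\ell$, then
$$\mathbb E\sup\big|(\mathbb Q-\mathbb P)(\widetilde{\mathbf m}_{\iota,h}-\widetilde{\mathbf m}_{\iota',h'})\big|\le C\sqrt{db\varepsilon/N}+C\ell,$$
where the supremum is over $|\iota|,|\iota'|\le b$, $|\iota-\iota'|\le\varepsilon^2b$ and $d_{\mathcal H}(h,h')\le\varepsilon$.

*Proof.* The sets $\{I_\iota\ne I_{\iota'}\}$ form a VC class of dimension at most $Cd$ and have probability at most $C|\iota-\iota'|$. The first bound follows from the uniform entropy inequality (van der Vaart and Wellner 1996, Theorem 2.14.1).

By the relative VC inequality (Boucheron et al. 2005, Theorem 5.1), applied twice for the bootstrap,
$$\Xi=\sup_{\iota,\iota'}\frac{\mathbb Q|I_\iota-I_{\iota'}|}{|\iota-\iota'|+\ell}$$
has bounded expectation. Symmetrize, and replace each $\iota$ by its nearest point in a maximal $\ell$-separated subset of the ball of radius $b$. This changes the Rademacher averages by at most $C\Xi\ell$. On the net,
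$$\mathbb Q(\widetilde{\mathbf m}_{\iota,h}-\widetilde{\mathbf m}_{\iota',h'})^2\le C\Xi\big(|\iota-\iota'|+b\,d_{\mathcal H}(h,h')^2\big).$$
The entropy at radius $s\sqrt{\Xi b}$ is therefore at most $Cd/s$. Dudley's integral over $s\le C\varepsilon$ gives the claim. For the bootstrap, apply this argument to $\mathbb P_n-\mathbb P$ and, conditionally, to $\widehat{\mathbb P}_m-\mathbb P_n$. □

We have $\mathbb P\widetilde{\mathbf m}_{\iota,h^0}=-\mathbb E\int_0^{\iota^\top W}p_1(u,S)\,du$. The integral is nonnegative, and on $\{\kappa(S)\ge c\}$ it is at least $c'((\iota^\top W)^2\wedge1)$. The Paley–Zygmund inequality and (A3) thus give $\mathbb P\widetilde{\mathbf m}_{\iota,h}\le-c(|\iota|^2\wedge1)$ for $h$ near $h^0$.

Work on the event, of probability tending to one, that the estimate of $h$ is this near and the maximization error is at most $\rho^2$. By Lemma 6.1 and Markov's inequality, the estimation error $\hat\iota$ exceeds one in norm with probability $o(1)$. For large $j$, it lies in the shell $2^j\rho\le|\iota|<2^{j+1}\rho\le2$ with probability at most $C2^{-3j/2}$. Hence, for large $M$,
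$$\mathbb P(|\hat\iota|>M\rho)\le CM^{-3/2}+o(1). \tag{3}$$
This proves the theorem. □

### 6.2 Proof of Theorem 3.3

Let $\mathbb E_\nu$ denote expectation weighted by $\nu(S)/\bar\nu$. A *band* is an interval $B\subset(0,\infty)$ bounded away from zero. Put
$$\Gamma_B(x)=\frac1{\sqrt{2\pi}}\int_Be^{-\lambda^2|\gamma|^2/2}\,\mathbb E_\nu\cos(\lambda\tau^\top S)\,\frac{d\lambda}{\lambda^2},\qquad g_B=\Gamma_B(0)-\Gamma_B.$$
The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\lambda z)\lambda^{-2}d\lambda$ gives a spectral representation of $G$. Restricting it to $\lambda\in B$ defines a stationary field $G_B$ with covariance $d\,\Gamma_B$. The increments of $G-G_B$ are independent of $G_B$, and
$$\operatorname{Cov}(G_B(x),G(x'))=d\,\{\Gamma_B(x-x')-\Gamma_B(x)\}. \tag{4}$$

Let $\mathcal K$ be the linear span of the $\Gamma_B$ over bounded bands. For $\Gamma\in\mathcal K$, let $G_\Gamma$ be the corresponding combination of the $G_B$. For a scalar $t$, we write $\Gamma(t)$ for the value at $\tau=0$, $|\gamma|=t$. Narrow bands approximate the functions $e^{-\lambda^2t^2/2}$. So the elements of $\mathcal K$, viewed as functions of $t^2$, are dense in $C^1$ on compact intervals.

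Let $J$ be $G$ or a field $G_B$. Its increments have variance at most $Cd|x-x'|$, so Dudley's bound gives
$$\mathbb E\sup\{|J(x)-J(x')|:|x|,|x'|\le M,\ |x-x'|\le\varepsilon\}\le C_Md\,\varepsilon^{1/4}. \tag{5}$$
By Gaussian concentration, this supremum obeys the same bound w.o.p. with a larger constant, even if $\varepsilon\le1$ depends on $d$. Likewise, maxima over bounded sets are w.o.p. within $\varepsilon d$ of their means, for fixed $\varepsilon$. Summing over dyadic shells shows that $\sup_x|J(x)|/\{d(1+|x|)\}$ has bounded moments and is bounded w.o.p. In particular $\mathcal N(1)$ lies in a fixed ball w.o.p.

Define a measure $\mu$ on $(0,\delta_*]$ by
$$\alpha(t):=\mu([t,\delta_*])=3/\sqrt{2t}.$$
It has infinite mass near zero and an atom of mass greater than 2 at $\delta_*$. Also $\int(t\wedge\varepsilon)\,d\mu\le C\sqrt\varepsilon$.

**Lemma 6.2** Theorem 3.3(i) holds. Moreover, for every band $B$ and $\varepsilon>0$, there is $\zeta>0$ such that w.o.p.
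$$\sup_{x\in\mathcal N(\zeta)}\Big|G_B(x)/d-\int g_B\,d\mu\Big|\le\varepsilon.$$

*Proof.* We use Theorem 1 of Chen and Sen (2017) in the following form. Let a centered Gaussian field on the unit sphere have covariance $d\,\xi(e^\top e')$, where $\xi$ is a polynomial with nonnegative coefficients. Then its expected maximum, divided by $d$, converges to
$$\inf_\phi\mathcal Q(\xi,\phi),\qquad\mathcal Q(\xi,\phi)=\frac12\Big[\xi'(0)\phi(0)+\int_0^1\xi''\phi+\int_0^1\frac1\phi\Big].$$
The infimum is over positive, continuous, concave, nonincreasing $\phi$ on $[0,1]$. The linear term of $\xi$ plays the role of their external field.

On the sphere $\{\tau=0,|\gamma|=r_*\}$, the field $G$ has $\xi(q)=r_*-t(q)/2$, where $t(q)=r_*\sqrt{2-2q}$. This power series has nonnegative coefficients, and $\xi'=r_*^2/(2t)$, $\xi''=r_*^4/(2t^3)$. Let $\xi_p$ be its truncation at degree $p$. The remainder field has increment variances at most $d\min(|\gamma-\gamma'|,\epsilon_p)$ with $\epsilon_p\to0$. By Dudley's bound, its expected supremum divided by $d$ tends to zero as $p\to\infty$, uniformly in $d$.

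The ratio $\xi'(q)/q$ is smallest at $q_0=2/3$, where it equals $\xi''(q_0)$, and $t(q_0)=\delta_*$. For nonincreasing $\phi$,
$$\xi_p'(0)\phi(0)+\int_0^{q_0}\xi_p''\phi\ \ge\ \inf_{0<q\le q_0}\frac{\xi_p'(q)}q\int_0^{q_0}\phi .$$
Apply the arithmetic-geometric mean inequality and let $p\to\infty$. The limiting maximum is then at least
$$q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''}=2r_*^2.$$
The function $\phi_*(q)=\xi''(q\vee q_0)^{-1/2}$ is concave and nonincreasing, with $\mathcal Q(\xi,\phi_*)=2r_*^2$. Testing each truncation with $\phi_*+\epsilon$ and letting $\epsilon\downarrow0$ gives the matching upper bound.

By scaling, the limiting maximum of $H/d$ on $\{\tau=0,|\gamma|=s\}$ is $2r_*^{3/2}\sqrt s-s^2/2$. This is uniquely maximized at $s=r_*$, with value $M_*=3r_*^2/2$. Since $G$ has stationary increments, fixing another value of $\tau$ subtracts $\tau^\top A\tau/2$. A finite net in $(\tau,s)$, concentration and (5) now prove Theorem 3.3(i).

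For $|z|<1$, the increments of $G+zG_B$ on the sphere correspond to $\xi+(2z+z^2)\xi_B$, where $\xi_B(q)=\Gamma_B(t(q))$. This series also has nonnegative coefficients in positive degrees. We have $\phi_*(1)=0$ and $-\phi_*'(q)=\alpha(t(q))$ for $q>q_0$. Integration by parts gives
$$\mathcal Q\big(\xi+(2z+z^2)\xi_B,\phi_*\big)=2r_*^2+(z+z^2/2)\int g_B\,d\mu .$$
By the same truncation, this bounds the limiting maximum of $(G+zG_B)/d$ from above. Use both signs of $z$. Then w.o.p., every point of the sphere with $G\ge(2r_*^2-\epsilon)d$ satisfies
$$\Big|G_B/d-\int g_B\,d\mu\Big|\le C|z|+2\epsilon/|z|.$$
Take $|z|=\sqrt\epsilon$. Part (i) and (5) transfer the bound to $\mathcal N(\zeta)$. □

Let $H_0$ be the restriction of $\gamma\mapsto H(0,\gamma)$ to a large fixed ball $\mathbb B$, and put $\mathcal N_0(\zeta)=\{H_0\ge\max H_0-\zeta d\}$. Both $\max H/d$ and $\max H_0/d$ concentrate at $M_*$. By part (i) and (5), it suffices to prove part (ii) for $\mathcal N_0$. The next lemma uses a perturbation argument familiar from Chatterjee (2008) and Eldan (2020).

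**Lemma 6.3** There is $C_0$ such that, for fixed $\varepsilon,\zeta\in(0,1)$ and with probability tending to one, every $\varepsilon$-separated subset of $\mathcal N_0(\zeta)$ has at most $\exp(C_0\zeta d/\varepsilon)$ points.

*Proof.* Let $G'$ be an independent copy of $G(0,\cdot)$. By scaling, $\max(H_0+\sqrt\zeta\,G')/d$ tends in probability to $(1+\zeta)^{2/3}M_*$. Hence $\max_{\mathcal N_0(\zeta)}G'\le C\sqrt\zeta\,d$ with probability tending to one. If $\mathcal N_0(\zeta)$ contains $L$ points that are $\varepsilon$-separated, then Sudakov's inequality and concentration, given $G$, bound this maximum below by $c\sqrt{d\varepsilon\log L}-o_{\mathbb P}(d)$. □

*Proof of Theorem 3.3(ii).* **Step 1: feasible distances.** Suppose the statement fails for some $\varepsilon$. Choose dimensions $d_j\to\infty$ at which it fails for $\zeta=1/j$ with probability greater than $e^{-d_j/j}$.

For each $l$, and each rational box of $l\times l$ distance matrices, consider the expected maximum of $\sum_{i\le l}H_0(\gamma^i)/d$ over tuples whose distances lie in the box. Pass to a subsequence on which all these quantities converge in $[-\infty,\infty)$.

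Call a matrix $R$ *feasible* if, for all $\epsilon,\zeta>0$, with probability tending to one some tuple in $\mathcal N_0(\zeta)$ has distances within $\epsilon$ of $R$. By concentration, $R$ is feasible if every box around it has limit $lM_*$. Otherwise, for some $\zeta$, w.o.p. no tuple in $\mathcal N_0(\zeta)$ has distances near $R$. A finite cover extends this exclusion to any compact set of infeasible matrices. It therefore suffices to prove that a feasible triangle with shortest side at most $\delta_*$ has two equal longest sides.

**Step 2: duplication.** Let $R$ be feasible on $l\ge2$ points, with all off-diagonal entries at least $b$, where $0<b\le\delta_*$. We claim that $R$ has a feasible extension with
$$R_{i,l+1}=R_{il}\quad(i<l),\qquad R_{l,l+1}\ge b. \tag{6}$$

Suppose not. By compactness there are $\varepsilon_1\in(0,b/10)$ and $\zeta_1>0$ with the following property. For every small $\epsilon$, with probability tending to one, there are $\gamma^1,\dots,\gamma^l\in\mathcal N_0(\epsilon^2)$ with distances within $\varepsilon_1$ of $R$ such that
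$$\gamma\in\mathcal N_0(\zeta_1),\quad\max_{i<l}\big||\gamma-\gamma^i|-R_{il}\big|\le3\varepsilon_1\quad\Longrightarrow\quad|\gamma-\gamma^l|\le b-4\varepsilon_1. \tag{7}$$

Fix $\vartheta\in(0,1/10)$ with $6lC_0\vartheta/\varepsilon_1\le1/8$. Choose $\Gamma\in\mathcal K$ such that, on the bounded range of distances that occur,

- $\Gamma(0)=1$, $\Gamma\ge-\vartheta$, and $\Gamma\ge1$ on $[0,b-3\varepsilon_1]$;
- $|\Gamma|\le\vartheta$ beyond $b-2\varepsilon_1$;
- $\int(1-\Gamma)\,d\mu\ge1$.

To obtain $\Gamma$, approximate in $C^1$ a function of $t^2$ that rises very slightly from 1 and then falls to zero. The last condition holds because of the atom of $\mu$ at $\delta_*\ge b$.

Next choose $s\in(0,\min(\zeta_1,1)/3)$ with $s\operatorname{Var}G_\Gamma\le d/4$. The number $\epsilon$ is chosen last. For $z\in\mathbb R^d$ put
$$H^z(\gamma)=H_0(\gamma)-sd\,\Gamma(|\gamma-z|).$$

To each continuous function $J$ on $\mathbb B$ we attach a set $E(J)\subset\mathbb R^d$, which depends only on the increments of $J$, as follows.

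1. Select an $\varepsilon_1$-separated $\varepsilon_1$-net of $\{J>\max J-3s\vartheta d\}$ greedily from a fixed dense sequence. If it has more than $\exp(6C_0s\vartheta d/\varepsilon_1)$ points, put $E(J)=\emptyset$.
2. For each choice of net points $z_1,\dots,z_{l-1}$, form
$$O=\{\gamma\in\mathbb B:\max_{i<l}||\gamma-z_i|-R_{il}|\le2\varepsilon_1\},\qquad O'=\{\gamma\in O:J(\gamma)\ge\max_OJ-\epsilon^{7/4}d\}.$$
3. Retain $O'$ if its $\epsilon^{3/2}$-separated subsets have at most $\exp(2C_0\epsilon^{1/4}d)$ points. Let $E(J)$ be the $\epsilon$-neighbourhood of the union of the retained sets.

Let $v_\epsilon$ be the volume of a ball of radius $\epsilon$. Covering $E(J)$ by balls of radius $\epsilon+\epsilon^{3/2}$ gives, for every $J$,
$$\operatorname{vol}E(J)\le v_\epsilon\exp\{d(s/8+2C_0\epsilon^{1/4}+\epsilon^{1/2})\}. \tag{8}$$

We now show that, on (7) and the events of Lemma 6.3, $z\in E(H^z)$ whenever $|z-\gamma^l|\le\epsilon$. We have $H^z\le H_0+s\vartheta d$ everywhere, and $H^z(\gamma^i)\ge\max H_0-(\epsilon^2+s\vartheta)d$ for $i<l$. So the level set in item 1 contains these $\gamma^i$ and lies in $\mathcal N_0(6s\vartheta)$. Its net satisfies the size bound. Choose $z_i$ within $\varepsilon_1$ of $\gamma^i$. Then $\gamma^l\in O$, and since $\Gamma(t)=1+O(t^2)$,
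$$H^z(\gamma^l)\ge\max H_0-(s+\epsilon^{7/4})d.$$
Any $\gamma\in O$ with $H^z(\gamma)\ge\max H_0-(s+2\epsilon^{7/4})d$ belongs to $\mathcal N_0(\zeta_1)$. By (7) it is within $b-3\varepsilon_1$ of $z$, so $H^z(\gamma)\le H_0(\gamma)-sd$. It follows that $\max_OH^z\le\max H_0-sd$ and $\gamma^l\in O'\subset\mathcal N_0(2\epsilon^{7/4})$. Thus $O'$ is retained, and $z\in E(H^z)$.

For small $\epsilon$, Lemma 6.2 and (5) also give $G_\Gamma(0,z)\ge d/2$ for these $z$, w.o.p. By (4) and the Cameron–Martin formula,
$$\mathbb E\operatorname{vol}E(H_0)=\mathbb E\int\mathbb 1\{z\in E(H^z)\}\,e^{sG_\Gamma(0,z)-s^2\operatorname{Var}G_\Gamma/2}\,dz\ \ge\ \tfrac12v_\epsilon e^{3sd/8}.$$
This contradicts (8) when $\epsilon$ is small, and (6) follows.

**Step 3: conclusion.** We finish as in Panchenko (2013). Take a feasible triangle with shortest side $R_{23}=b\le\delta_*$. If $b=0$, then $R_{12}=R_{13}$. Otherwise apply (6) repeatedly to obtain $L$ copies of each of the points 2 and 3. Copies of the same point are at distance at least $b$, and copies of different points are at distance exactly $b$.

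By part (i), this configuration can be realized by vectors of norm $r_*$. The barycentres of the two groups satisfy $|\bar\gamma^2-\bar\gamma^3|^2\le b^2/L$. Therefore
$$|R_{12}^2-R_{13}^2|=2|(\gamma^1)^\top(\bar\gamma^2-\bar\gamma^3)|\le2r_*b/\sqrt L.$$
Let $L\to\infty$. □

### 6.3 Proof of Theorem 3.4

After a linear change of $S$, assume $\Omega=I$ and $A=\operatorname{diag}(a_1,\dots,a_k)$. Put $y=\sqrt d\,\tau$ and $\beta=d^3$. Let $\langle\cdot\rangle$ denote the average over independent draws $x^1,x^2,\dots$ from the density proportional to $e^{\beta H}$ on $\mathbb R^{k+d}$. Write
$$x^{ij}=x^i-x^j,\qquad y^{ij}=y^i-y^j,\qquad\delta_{ij}=|\gamma^i-\gamma^j|.$$
A subscript $ij$ on a function means evaluation at $x^{ij}$ or at $\delta_{ij}$.

By (5), w.o.p. $H\ge\max H-C/d$ on a ball of radius $d^{-8}$, whose volume is at least $e^{-Cd\log d}$. Together with the linear growth of $G$, this gives
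$$\mathbb E\langle\mathbb 1\{H(x)<\max H-d^{-1/2}\}\rangle\le e^{-cd},\qquad\mathbb E\langle|x|^p\rangle\le C_p. \tag{9}$$
All test functions below are deterministic and bounded by polynomials in $d$ and the $|x^i|$. So restricting the draws to $\mathcal N(\zeta)$, and to the events of Section 6.2, costs $O(e^{-cd})$, even after multiplication by $\beta^2$. We do this without further mention.

Put $K(x)=\frac12\sqrt d\,\nabla_\tau D(x)$. Direct differentiation gives, for $\gamma\ne0$,
$$K(x)=\omega(x)y,\qquad\omega(x)=\frac1{2|\gamma|}\,\mathbb E_\nu\Big[SS^\top\int_0^1e^{-s^2(\tau^\top S)^2/(2|\gamma|^2)}ds\Big].$$
Since $\int_0^te^{-s^2/2}ds\asymp t\wedge1$, we obtain
$$|K(x)|\le C|y|/|x|,\qquad y^\top K(x)\ge c|y|^2/|x|. \tag{10}$$
On bounded sets where $|\gamma|$ is bounded below, $\omega$ is Lipschitz and $\omega(x)=\sigma(|\gamma|)I+O(|\tau|)$, where $\sigma(t)=1/(2t)$.

**Lemma 6.4** For $f$ continuously differentiable with bounded gradient,
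$$\beta\,\mathbb E\langle f(y^1)y^{12}\rangle=A^{-1}\mathbb E\langle\nabla f(y)\rangle,\qquad\beta\,\mathbb E\langle|y^{12}|^2\rangle=2\operatorname{tr}A^{-1}. \tag{11}$$
For $F=F(x^1,x^2)$ continuously differentiable in $y^2$,
$$\beta a_i\mathbb E\langle Fy_i^2\rangle-\mathbb E\langle\partial F/\partial y_i^2\rangle=\beta^2\mathbb E\langle F\,(2K_{23}-K_{21})_i\rangle, \tag{12}$$
where $y_i^2$ is coordinate $i$ of the second draw. Also
$$\beta\,\mathbb E\langle(y^{12})^\top K_{12}\rangle\le2\,\mathbb E\langle y^\top Ay\rangle. \tag{13}$$
Finally, for $F=F(x^1,\dots,x^l)$ and every band $B$,
$$\beta\,\mathbb E\Big\langle F\Big(l\,g_B(x^{1,l+1})-\sum_{j\le l}g_B(x^{1j})\Big)\Big\rangle=\mathbb E\langle F\rangle\!\int g_B\,d\mu+o(\mathbb E\langle|F|\rangle)+o(\beta^{-1}). \tag{14}$$

*Proof.* By stationarity of increments, adding $e^\top y$ to $H$ shifts the law of $y$ by $A^{-1}e$. Differentiating at $e=0$ gives the first identity in (11). Taking $f=y_i$ gives the second.

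For (12), first delete the frequencies $\lambda>L$, so that the field is differentiable. Integrate by parts in $y_i^2$, and then apply Gaussian integration by parts to $\partial G(x^2)/\partial y_i$. Its covariance with $G(x)$ is $-K_i(x^2-x)$ plus a term free of $x$, where $K$ is now the truncated kernel and $K(0)=0$. The truncated kernels are bounded by $C\sqrt d$ and converge to $K$ off $\{\gamma=0\}$. Let $L\to\infty$ with $d$ fixed.

The same calculation with one draw gives $\beta\,\mathbb E\langle(y^1)^\top K_{12}\rangle=\mathbb E\langle y^\top Ay\rangle-k/\beta$. Since $K$ is odd, (13) follows.

By (4) and Gaussian integration by parts, the left side of (14) equals $\mathbb E\langle FG_B(x^1)\rangle/d$. Now apply Lemma 6.2. □

The error in (14) is relative to $\mathbb E\langle|F|\rangle$. This matters because two draws are separated only with probability of order $1/\beta$.

The spectral formula and the Paley–Zygmund inequality give
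$$c(|x|\wedge\varepsilon)\le g_{[1/\varepsilon,\infty)}(x)\le C(|x|\wedge\varepsilon). \tag{15}$$
Let $\varphi$ be bounded, continuous and zero near the origin. For bounded $\gamma$ and small $\tau$, we can approximate $\varphi(|\gamma|)$ by $\Gamma(0)-\Gamma(x)$, with $\Gamma\in\mathcal K$, up to an arbitrarily small multiple of $g_{[1,\infty)}(x)$. So (14) with $l=1$ gives, whenever $\mathbb E\langle|F(x^1)|\rangle=O(1)$,
$$\beta\,\mathbb E\langle F(x^1)\varphi_{12}\rangle=\mathbb E\langle F\rangle\int\varphi\,d\mu+o(1). \tag{16}$$

For $F=F(x^1,x^2)$ and $\Psi(\cdot)=\Psi(x^1,x^2,\cdot)$, define
$$[F,\Psi]=\beta^2\,\mathbb E\big\langle F\,\{2\Psi(x^3)-\Psi(x^1)-\Psi(x^2)\}\big\rangle .$$

**Lemma 6.5** Suppose $F=0$ for $\delta_{12}<t_0$, where $t_0>0$, and $\beta\,\mathbb E\langle|F|\rangle\le C$. Let $0<\varepsilon\le1$. Constants below may depend on $t_0$.

(a) $\limsup\beta^2\,\mathbb E\langle|F|\min(|x^{13}|,|x^{23}|,\varepsilon)\rangle\le C\sqrt\varepsilon$.

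(b) Suppose that, for some $\zeta$, w.o.p. $\Psi$ is $L$-Lipschitz in its last argument and bounded by $L\varepsilon$ on the triples from $\mathcal N(\zeta)$ with $F\ne0$. Then $\limsup|[F,\Psi]|\le CL\sqrt\varepsilon$.

(c) Suppose $\beta\,\mathbb E\langle|F|\mathbb 1\{\delta_{12}>\delta_*+\epsilon\}\rangle\to0$ for every $\epsilon>0$. Let $\Psi(x^3)=P(\delta_{13},\delta_{23})$ with $P$ Lipschitz. Then $[F,\Psi]=\beta\,\mathbb E\langle F\,\overline P(\delta_{12})\rangle+o(1)$, where
$$\overline P(t)=\int\{P(s,s\vee t)+P(t,s\wedge t)-P(0,t)-P(t,0)\}\,\mu(ds).$$

*Proof.* (a) It suffices to treat small $\varepsilon$. Let $g=g_{[1/\varepsilon,\infty)}$. Apply (14) to $|F|$, centered at each of the two draws, and add. This gives
$$\limsup\beta^2\,\mathbb E\langle|F|(g_{13}+g_{23}-g_{12})\rangle\le C\sqrt\varepsilon .$$
When $\delta_{12}\ge t_0$, one of the other two distances, say $\delta_{23}$, is at least $t_0/2$. On $\{|\gamma|\ge t_0/2\}$, the function $\Gamma_{[1/\varepsilon,\infty)}$ and its gradient are smaller than any power of $\varepsilon$. Hence $|g_{23}-g_{12}|\le\frac c2(|x^{13}|\wedge\varepsilon)$, with $c$ as in (15). So $g_{13}+g_{23}-g_{12}\ge\frac c2(|x^{13}|\wedge\varepsilon)$, which proves (a).

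(b) Let $g=g_{[1,\infty)}$ and
$$\widetilde\Psi(x^3)=\Psi(x^1)+\{\Psi(x^2)-\Psi(x^1)\}\,g_{13}/g_{12}.$$
By (14), $\limsup|[F,\widetilde\Psi]|\le CL\varepsilon$. The difference $\Psi-\widetilde\Psi$ vanishes at $x^1$ and $x^2$, and is at most $CL\min(|x^{13}|,|x^{23}|,\varepsilon)$ in absolute value. Apply (a).

(c) Put $t=\delta_{12}$. If the two longest sides of the triangle are equal, then
$$P(\delta_{13},\delta_{23})=P(\delta_{13},\delta_{13}\vee t)+P(t,\delta_{23}\wedge t)-P(t,t). \tag{17}$$
By (b), we may discard the part of $F$ where $t>\delta_*+\zeta$. On the rest, Theorem 3.3(ii) shows that (17) holds up to $C\varepsilon$.

Split the range of $t$ into finitely many short intervals. On each one, approximate the two functions of one distance in (17) by elements of $\mathcal K$, with uniform error $C\varepsilon$ and with Lipschitz constants bounded independently of $\varepsilon$. This is possible by flattening them near zero, smoothing, and using density in $C^1$. The kernels are smooth and even in $\tau$. So the same bounds hold for them as functions of $x^{13}$ and $x^{23}$, once $\zeta$ is small.

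Formula (14) evaluates the brackets of these kernels. By (b), the error in the bracket is $O(\sqrt\varepsilon)$. The error in the $\mu$-integrals has the same order. Let $\varepsilon\to0$. □

Since $y=\sqrt d\,\tau$, its increments between nearby draws need a separate bound. Let $\chi=\chi^\varepsilon$ be a Lipschitz cutoff equal to 1 on $[0,\varepsilon/2]$ and to 0 on $[\varepsilon,\infty)$. Put $\omega^\varepsilon=(1-\chi)\omega$. When $\delta_{12}\ge\varepsilon$,
$$2K_{23}-K_{21}=2\chi_{23}K_{23}+2\chi_{13}\omega^\varepsilon_{23}y^{13}+(2\omega^\varepsilon_{23}-\omega^\varepsilon_{12})y^{21}+2(1-\chi_{13})\omega^\varepsilon_{23}y^{13}. \tag{18}$$

**Lemma 6.6** Fix $t_0\in(0,1)$. Let $0\le\psi\le1$ vanish on $[0,t_0/4]$ and equal 1 on $[t_0/2,\infty)$, with $\sqrt\psi$ Lipschitz. For $\varepsilon=t_0/16$,
$$T:=\beta^2\,\mathbb E\langle\psi_{12}\chi_{23}|y^{23}|^2/|x^{23}|\rangle=O(1).$$

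*Proof.* For each $d$, $T$ is finite. Apply (12) with $F=\psi_{12}y_i^{21}$ and sum over $i$. By symmetry and (11), the left side is bounded. Expand the right side using (18).

Exchanging draws 2 and 3 shows that the first term equals
$$\beta^2\mathbb E\langle\psi_{12}\chi_{23}(y^{23})^\top K_{23}\rangle+\beta^2\mathbb E\langle(\psi_{12}-\psi_{13})\chi_{23}(y^{31})^\top K_{23}\rangle .$$
The first summand is at least $cT$ by (10). For the second, use $|\psi_{12}-\psi_{13}|\le C\delta_{23}(\sqrt{\psi_{12}}+\sqrt{\psi_{13}})$, (10) and the Cauchy–Schwarz inequality. Its absolute value is at most
$$C\sqrt T\,\Big(\beta^2\mathbb E\big\langle\mathbb 1\{\delta_{13}\ge t_0/8\}\,|y^{13}|^2\,|x^{23}|\chi_{23}\big\rangle\Big)^{1/2}.$$
This is at most $C\sqrt T$, by (11) and Lemma 6.5(a) applied to the pair $(1,3)$.

The second term of (18) contributes $O(\sqrt T)$ in the same way. The third contributes $O(1)$ by Lemma 6.5(b). In the fourth, all three distances are bounded below. The inequality $2|y^{21}||y^{13}|\le|y^{21}|^2+|y^{13}|^2$ and Lemma 6.5(a) then give $O(1)$. Thus $cT\le C+C\sqrt T$. □

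**The Stein equation.** Put $M_d=1+\mathbb E\langle|y|^2\rangle$. Let $f=f_d$ be continuously differentiable functions with $|f(0)|+\sup|\nabla f|\le C/M_d$. Fix $i$ and write $a=a_i$. We claim that
$$\mathbb E\langle y_if(y)\rangle-2^{-2/3}v(a)\,\mathbb E\langle\partial_if(y)\rangle\to0, \tag{19}$$
with $v$ as in Section 4.

Pass to a subsequence on which the two expectations converge, to $e_0$ and $e_1$ respectively. By (16), applied to $(1+|y^1|^2)/M_d$, we may also assume that there is a bounded function $b$ with
$$\beta\,\mathbb E\langle f(y^1)y_i^{12}\varphi_{12}\rangle\to\int\varphi\,b\,d\mu$$
for all bounded continuous $\varphi$ vanishing near zero. The same application verifies the hypotheses of Lemma 6.5 for the functions $F$ used below.

By symmetry, $f(y^1)$ may be replaced here by $\{f(y^1)-f(y^2)\}/2$. Then (11) shows that $b\in L^1(\mu)$. By (10) and (13), distances $\delta_{12}\le\varepsilon$ contribute at most $C\varepsilon+o(1)$. Hence (11) gives
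$$\int b\,d\mu=e_1/a. \tag{20}$$

Now apply (12) with $F=f(y^1)\varphi_{12}$, where $\varphi$ is bounded, Lipschitz and zero on $[0,t_0]$. The left side tends to $a\int\varphi\,(e_0-b)\,d\mu$. On the right side use (18), with $\varepsilon\le t_0/32$.

Symmetrize the first term in draws 2 and 3, and use (10). The first two terms are then bounded in absolute value by
$$C\beta^2\,\mathbb E\big\langle|f(y^1)|\,\psi_{12}\,(|y^{23}|\chi_{23}+|y^{13}|\chi_{13})\big\rangle .$$
By Cauchy–Schwarz, Lemma 6.6 and Lemma 6.5(a), this is at most $C\varepsilon^{1/4}+o(1)$, with $C$ independent of $\varepsilon$.

The third term is a sum of brackets $[\,\cdot,\cdot\,]$. So is the fourth, after exchanging draws 2 and 3. By Lemma 6.5(b) and Theorem 3.3(i), we may replace $\omega^\varepsilon$ in them by $\sigma_\varepsilon I$, where $\sigma_\varepsilon=(1-\chi)\sigma$. Lemma 6.5(c) then gives the limits
$$-\int\varphi\,b\,d\mu\int\sigma_\varepsilon\,d\mu$$
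and
$$\iint(1-\chi(t))\,b(t)\,\{\varphi(s)\sigma_\varepsilon(s\vee t)+\varphi(t)\sigma_\varepsilon(s\wedge t)\}\,\mu(ds)\mu(dt).$$
Add them and let $\varepsilon\to0$. Since $\varphi$ is arbitrary, for $\mu$-almost every $t$,
$$a\,e_0=(a+\Lambda(t))\,b(t)+\int\sigma(s\vee t)\,b(s)\,\mu(ds), \tag{21}$$
where
$$\Lambda(t)=\int(\sigma(t)-\sigma(s))_+\,\mu(ds)=(\delta_*/t)^{3/2}-1 .$$

Equation (21) provides a version of $b$ that is continuous on $(0,\delta_*]$ and differentiable in the interior. Put $J(t)=\int_{(0,t)}b\,d\mu+\alpha(t)b(t)$. Then $J'=\alpha b'$ and $\Lambda'=\alpha\sigma'$. Differentiating (21) gives
$$(a+\Lambda)b'+\sigma'J=0.$$
It follows that $(a+\Lambda)J$ is constant. By (20), its value at $\delta_*$ is $e_1$. Therefore $b'=-e_1\sigma'/(a+\Lambda)^2$.

This derivative is integrable at zero, so $b(0+)$ exists. The limit is zero, because $b\in L^1(\mu)$ and $\mu$ has infinite mass near zero. Evaluating (21) at $\delta_*$ now gives
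$$e_0=e_1\Big\{\frac{\sigma(\delta_*)}{a^2}+\int_0^{\delta_*}\frac{dt}{2t^2(a+\Lambda(t))^2}\Big\}=2^{-2/3}v(a)\,e_1,$$
by the substitution $t=\delta_*s$. This proves (19).

Take $f=y_i/M_d$ and sum over $i$. Then $(M_d-1)/M_d=C/M_d+o(1)$, so $M_d$ is bounded. We may therefore take $f(y)=\cos(e^\top y)$ and $f(y)=\sin(e^\top y)$. The characteristic function $\Phi$ of any limit law of $y$ satisfies $\partial_i\Phi(e)=-2^{-2/3}v(a_i)e_i\Phi(e)$. So the law of $y$ under $\mathbb E\langle\cdot\rangle$ tends to $N(0,2^{-2/3}\mathcal V)$.

**Passage to the maximizer.** Let $\Delta_i(t)$ be the diameter of $\{y_i:H(x)\ge\max H-t\}$. For $s>0$,
$$s\Delta_i(t)-2t\le\max(H+sy_i)+\max(H-sy_i)-2\max H .$$
By stationarity of increments, the right side has expectation $s^2/a_i$. Taking $s=\sqrt t$ gives
$$\mathbb E\Delta_i(t)\le C\sqrt t. \tag{22}$$
By (9) and (22), the $y$-components of a draw and of the maximizer differ by $o_{\mathbb P}(1)$. This proves Theorem 3.4. □

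### 6.4 Proof of Theorem 3.5

We use the soft-maximum interpolation of Chernozhukov et al. (2013).

**Lemma 6.7** Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors indexed by a finite set $\mathcal T$, with $|\xi_{it}|\le b$ and $N\mathbb E\xi_{1t}^2\le v$. Let $Y$ be a centered Gaussian vector whose covariances differ from those of $\sum\xi_i$ by at most $e$. For every deterministic vector $z$ and $0<\lambda\le1/b$,
$$\Big|\mathbb E\max\big(z+\textstyle\sum\xi_i\big)-\mathbb E\max(z+Y)\Big|\le C\big(\lambda^{-1}\log|\mathcal T|+\lambda e+\lambda^2bv\big).$$

*Proof.* Replace the maximum by $F(u)=\lambda^{-1}\log\sum_te^{\lambda u_t}$, at a cost of $\lambda^{-1}\log|\mathcal T|$. Differentiate $\mathbb EF(z+\sqrt s\sum\xi_i+\sqrt{1-s}\,Y)$ in $s$. Use Gaussian integration by parts for $Y$. For $\xi_i$, use Taylor's formula around the vector with $\xi_i$ removed.

The second order terms cancel up to $C\lambda e$ and third order remainders. The third derivative of $F$ is $\lambda^2$ times a third cumulant under weights proportional to $e^{\lambda u_t}$. Removing $\xi_i$ changes these weights by a factor at most $e^{2\lambda b}$ and makes them independent of $\xi_i$. Each remainder is therefore at most $C\lambda^2\max_t\mathbb E|\xi_{it}|^3\le C\lambda^2bv/N$. □

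Use the notation of Section 6.1, and note that $\rho\le Cd^{-10/3}$. Define
$$H_N(x)=\frac d{\bar\kappa\rho^2}\,\mathbb Q\,\widetilde{\mathbf m}_{\rho x,h^0}.$$
Fix a large $M$, and let $\mathcal T$ be a $d^{-6}$-net of $\{|x|\le M\}$ with $\log|\mathcal T|\le Cd\log d$. By (A1) and (A2), uniformly on this ball,
$$\mathbb P\widetilde{\mathbf m}_{\rho x,h^0}=-\tfrac12\bar\kappa\rho^2(\tau^\top A\tau+|\gamma|^2)+O(\rho^3),$$
$$\mathbb P(\widetilde{\mathbf m}_{\rho x,h^0}-\widetilde{\mathbf m}_{\rho x',h^0})^2=\sqrt{2/\pi}\,\bar\nu\rho\,D(x-x')+O(\rho^2).$$
So the means and covariances of $H_n$ and $H$ differ by $O(d\rho)$.

For the bootstrap, condition on the data. By Lemma 6.1, the mean has an additional error $O_{\mathbb P}(d\sqrt{m/n}+d\rho\log(1/\rho))$, which is $o_{\mathbb P}(1)$ by (AB1). By Bernstein's inequality and a union bound over $\mathcal T^2$, the covariance error is $O_{\mathbb P}(d\rho\sqrt{\log d})$.

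In both cases Lemma 6.7 applies with $b=C\rho$, $v=Cd$ and $\lambda=d\log^2d$, on data events of probability tending to one. Its bound tends to zero because $d^3\rho\log^4d\to0$. Using also (5) and the localization of $\mathcal N(1)$, we obtain for every bounded Lipschitz $f$ and fixed $t$,
$$\mathbb E\max_{\mathcal T}\{H_N+tf(y)\}-\mathbb E\max_{\mathbb R^{k+d}}\{H+tf(y)\}\to0. \tag{23}$$
For the bootstrap, the first expectation is conditional and the convergence is in probability.

Choose $\varepsilon_n=o(d^{-2})$, with $\varepsilon_n\ge d^{-3}$, that bounds the error in $h$ with probability tending to one. Apply Lemma 6.1 with $b=M\rho$ and $\varepsilon=\varepsilon_n$, together with (A3). Replacing the estimate of $h$ by $h^0$ and rounding $x$ to $\mathcal T$ then change the normalized criterion by
$$O_{\mathbb P}\big(d\sqrt{\varepsilon_n}+d\rho\log(1/\rho)\big)=o_{\mathbb P}(1),$$
uniformly on the ball. The maximization error is also $o_{\mathbb P}(1)$ on this scale, since $d/\rho^2\asymp r_N^2$.

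By (3), there is thus a deterministic sequence $t_n\to0$ with the following property. Outside an event of probability $CM^{-3/2}+o(1)$, the point $\tilde x\in\mathcal T$ nearest to $\hat\iota/\rho$ is within $d^{-6}$ of it and satisfies $H_N(\tilde x)\ge\max_{\mathcal T}H_N-t_n$. On the exceptional event, redefine $\tilde x$ as a maximizer over $\mathcal T$.

Write $\tilde y$ for the $y$-component of $\tilde x$. For $t>0$, (23) and (22) give
$$t\,\mathbb Ef(\tilde y)-t_n\le\mathbb E\max(H+tf)-\mathbb E\max H+o(1)\le t\,\{\mathbb Ef(\sqrt d\,\hat\tau)+C\sqrt t\}+o(1).$$
The last step holds because a maximizer of $H+tf$ is within $2t\|f\|_\infty$ of the maximum of $H$. Apply the same bound to $-f$. Let $n\to\infty$, then $t\to0$, then $M\to\infty$.

By Theorem 3.4, the error in $\theta$ multiplied by $\sqrt d/\rho$ converges in law to $N(0,2^{-2/3}\mathcal V)$. For the bootstrap this holds conditionally, in probability. By (2),
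$$2^{-2/3}\,r_N^2\rho^2/d=\big(\bar\nu^2/(2\pi\bar\kappa^4)\big)^{1/3},$$
which proves (i). Since $r_m(\theta_n-\theta_0)=o_{\mathbb P}(1)$, the bootstrap estimator may be centered at $\theta_n$, which proves (ii). □

## 7 Appendix: Applications

Throughout, $d\to\infty$, $d^{11}=O(n)$, $\mathbb E|S|^3<\infty$, and the two matrices in (A2) are assumed positive definite.

### 7.1 Binary Choice with Heteroskedasticity

Let $Y=\mathbb 1\{U\ge e\}$ and $w=2Y-1$. Assume that $(S,U,e)$ has a fixed law and is independent of $V\sim N(0,I_d)$. Given $S=s$, let $e$ be independent of $U$, with distribution function $F(\cdot\mid s)$ satisfying $F(0\mid s)=1/2$. Suppose that $F$ has uniformly bounded first and second derivatives, and that $f(\cdot\mid s)$ is uniformly bounded and Lipschitz.

Then $p_1=(2F-1)f$ and $p_2=f$, so Theorem 3.5 applies with
$$\kappa(s)=2f(0\mid s)F'(0\mid s),\qquad\nu(s)=f(0\mid s).$$
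For example, let $S$ indicate two equally likely groups, with $U$ independent of $S$. If the noise densities at zero are in the ratio $1:3$, the eigenvalues in Section 4 are $1/2$ and $3/2$.

The model in which $V$ is instead independent of $(X,S,e)$, with $|\eta_0|$ fixed, is also covered. Rotate $V$ and move its component along $\eta_0$ into $S$.

### 7.2 Classification with Missing Data

This is a version, with many covariates, of the example in Section 7.2 of Bouzebda et al. (2022). In the preceding model, let $Y$ be observed when $\Delta=1$. Suppose $\mathbb P(\Delta=1\mid X,S,V,Y)=h^0(S_1)$, where $S_1$ has a density bounded above and below on a compact interval. Let $\mathcal H$ be a class of functions with values in $[c,1]$ and a common Lipschitz constant, containing $h^0$. Put
$$w_h=\Delta(2Y-1)/h(S_1).$$

Then $\mathbb E[w_h\mid S,U]=(h^0/h)(2F-1)$, which gives (A3). A kernel estimator with bandwidth $(\log n/n)^{1/3}$, projected onto $\mathcal H$, has uniform error $O_{\mathbb P}((\log n/n)^{1/3})=o_{\mathbb P}(d^{-2})$. Theorem 3.5 therefore applies, with $\kappa$ unchanged and $\nu(s)=f(0\mid s)/h^0(s_1)$.

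### 7.3 Artificial Covariates

Take any problem of fixed dimension that satisfies the conditions on $(S,U,w_h)$, such as Example 7.2 without $V$. Append $d$ computer-generated independent standard normal covariates to each observation, and maximize over all coefficients. The Gaussian independence condition in (A1) then holds by construction, with $\eta_0=0$.

Under (A2)–(A4), the resulting estimator of the original parameter is asymptotically normal at rate $n^{1/3}d^{1/6}$, with covariance $\Sigma$. No Gaussian assumption is made on the observed data.
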